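# Fundamental Limits of Straggler Mitigation in Decentralized Uncoded Storage Elastic Computing

Claude

*Autonomous unpublished manuscript*

**Abstract.** Elastic computing lets a cloud job continue while virtual machines (VMs) join and are preempted. In 2024, Huang et al. introduced Decentralized Uncoded Storage Elastic Computing (DUSEC) and minimized its computation time when all available VMs respond. In this paper, we ask how accurately the sum of the results can be estimated when VMs also straggle without notice. Each of $N$ VMs independently stores each of many datasets with probability $p$ and straggles with probability $q$. The results are independent Gaussian vectors, and the VMs send linearly coded transmissions totalling $r$ result lengths.

We prove a closed-form converse bound for every $N$, $r$ and decoder, and find a phase transition at $p=q$ as $N,r\to\infty$ with $p,q$ fixed. For $p\le q$ and polynomial $r$, the optimal distortion has order $1/r$, and a new scheme meets the converse within a factor $1+o(1)$. For $p>q$ and subexponential $r$, it decays exponentially in $N$, with exponent twice the Bhattacharyya distance between $p$ and $q$. The converse is then tight within $1+o(1)$ for polynomial $r\gg N^2$. If instead the datasets are spread evenly over all sets of $d$ VMs and $s\ge d$ VMs straggle, uncoded sums are exactly optimal at $r=N$. The same threshold and exponent govern exact recovery of partial sums over finite fields, with arbitrary encoders.

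## I. Introduction

Cloud platforms rent out VMs that may be preempted or added during a computation. Yang et al. [1] handled this elasticity with coded storage, and Ji et al. [2] with uncoded storage, which also suits non-linear tasks. Huang et al. [3] removed the coordination between storage assignments. In their DUSEC system each VM stores a random fraction of the datasets, as in decentralized coded caching [4]. They minimized the computation time under heterogeneous speeds, and found experimentally that little is lost relative to centralized storage.

Preemptions are known before a time step starts, whereas stragglers are not. To tolerate $s$ stragglers, [3] discards the datasets stored on at most $s$ VMs and applies an exact gradient code [5], [6] to the rest. When the straggler fraction exceeds the storage fraction, this discards almost everything. It was not known what the best scheme can achieve.

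This is a question of approximate gradient coding [7], [8] under a prescribed storage. With centrally designed storage, the error can decay exponentially in the replication factor [8]–[10]. Charles et al. [8] analyzed Bernoulli storage with unit encoding coefficients, and Kadhe et al. [11] computed the error of uncoded sums on block designs. The known converse bounds that we are aware of are of two kinds. Bounds of order $1/\text{replication}$ assume decoding coefficients fixed in advance [10], [12], which excludes even exact gradient codes. Bounds for general decoders count the datasets left with no responding VM, or too few [7], [9], [10], [13]. In DUSEC the fraction of such datasets is exponentially small in $N$.

We determine the limit over all linear codes and all decoders. Our contributions are as follows.

1. For Gaussian messages, independent stragglers and many datasets, we prove a closed-form converse with arbitrary heterogeneous storage and straggling probabilities $p_n,q_n$. For finitely many VM types with $p_n\le q_n$, we match it within $1+o(1)$ at every unbounded polynomial load. If some type has $p_n>q_n$, we find the optimal error exponent at every unbounded subexponential load (Theorem 1). In both cases, making stragglers as harmless as preemptions requires exponential communication.
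2. For datasets spread evenly over all sets of $d$ VMs, with $s$ stragglers and one message length per VM, we find the exact optimum for every $N$. Coding removes all distortion if $d>s$ [6], and we show that it gains nothing if $d\le s$ (Theorem 2).
3. We extend the threshold and the exponent to the finite-field model of [3] with non-linear encoders (Theorem 3). For $p_n\le q_n$, we extend the converse to a number of datasets polynomial in $N$, the load and the message length (Theorem 4).

The converse compares the rank of a matrix with its Frobenius norm, as in the Welch bound [14]. It applies this comparison to the rare pairs in which all VMs storing a dataset straggle, and uses the tensorization of singular values familiar from maximal correlation [15]. Writing a scheme as a sum of rank-one terms, each owned by one party, is borrowed from span programs [16].

*Notation Convention.* We write $[n]=\{1,\dots,n\}$, use calligraphic letters for sets, and denote indicators by $\mathbf 1[\cdot]$. For a scalar random variable $f$, $\|f\|_a=(\mathbb E|f|^a)^{1/a}$ and $\|f\|=\|f\|_2$. Euclidean and Frobenius norms are written $|\cdot|$.

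## II. Problem Formulation

We consider one time step with $N$ available VMs and $K$ datasets. Dataset $i$ yields a message $W_i\in\mathbb R^L$, and the server wants $y=W_1+\dots+W_K$. The entries of the messages are independent standard Gaussians.

### A. Decentralized Storage Assignment and Stragglers

VM $n$ stores each dataset independently with rational probability $p_n\in(0,1)$. The set $\mathcal V_i$ of VMs storing dataset $i$ therefore has law
$$P(\mathcal V)=\prod_{n\in\mathcal V}p_n\prod_{n\notin\mathcal V}(1-p_n).$$
As in [3], we take $K$ large and neglect deviations, so exactly $KP(\mathcal V)$ datasets have $\mathcal V_i=\mathcal V$. Theorem 4 treats the actual random storage.

VM $n$ straggles with probability $q_n\in(0,1)$, independently of everything else. Let $\mathcal S$ be the set of stragglers and $Q$ its law. Functions of $(\mathcal V,\mathcal S)$ are regarded as random variables under $P\times Q$.

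### B. Transmission and Decoding

Without knowing $\mathcal S$, VM $n$ sends a vector $X_n$ of linear combinations of the entries of its messages $\{W_i:n\in\mathcal V_i\}$. The coefficients may depend on the whole storage assignment. The server outputs an arbitrary function $\hat y$ of $\mathcal S$ and $(X_n)_{n\notin\mathcal S}$.

**Communication Load.** The load is the total length of $X_1,\dots,X_N$ divided by $L$. For identical VMs it can always be shared equally: split the messages into $N$ parts and apply the $N$ cyclic shifts of a scheme.

**Distortion.** The distortion is $\varepsilon=\mathbb E|y-\hat y|^2/(KL)$. For scalar linear schemes this is the usual normalized error of approximate gradient coding. Let $\varepsilon^\star(r)$ be its infimum over all $L$ and all schemes of load at most $r$.

A VM may compute all its stored messages, and the $q_n$ are treated as given. Our converse thus covers every computation assignment, but our schemes do not minimize computation time.

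## III. Main Results

Define
$$\theta_n=\min\Big\{1,\frac{p_n(1-q_n)}{(1-p_n)q_n}\Big\},\qquad B=\prod_{n:\,p_n>q_n}\Big(\sqrt{p_nq_n}+\sqrt{(1-p_n)(1-q_n)}\Big)^2 .$$
For $\mathcal U\subseteq[N]$, let $\theta_{\mathcal U}=\prod_{n\in\mathcal U}\theta_n$. Let $\Phi(m)$ be the sum of the $m$ largest of these $2^N$ numbers, interpolated linearly and constant for $m\ge2^N$. It is concave, with $\Phi(0)=0$ and $\Phi(m)\le m$.

In the *asymptotic regime*, $N\to\infty$ and $r=r(N)\to\infty$. There is a fixed number of VM types, each with a fixed pair $(p,q)$ and at least a fixed positive fraction of the VMs.

**Theorem 1 (Optimal Distortion).**

(a) For all $N$, $(p_n)$, $(q_n)$ and $r\ge0$,
$$\varepsilon^\star(r)\ge\frac{B}{\Phi(r+1)}.\tag{1}$$

In the asymptotic regime:

(b) If $p_n\le q_n$ for all $n$ and $r\le N^{O(1)}$, then $\varepsilon^\star(r)=(1+o(1))/\Phi(r+1)$.

(c) If $r=e^{o(N)}$, then $\ln\varepsilon^\star(r)=\ln B+o(N)$.

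(d) If there is one type, $p>q$, $r/N^2\to\infty$ and $r\le N^{O(1)}$, then $\varepsilon^\star(r)=(1+o(1))B/r$.

Parts (a) and (d) are proved in Appendices A and B. Appendix A also shows that (1) holds with $r=2b\ln2$ for non-linear encoders sending $bL$ bits in total.

For identical VMs with $\theta_n=\theta$, each sending a fixed number $R>0$ of message lengths, the theorem gives
$$\varepsilon^\star(RN)=\begin{cases}\dfrac{1+o(1)}{N\big(\theta\min\{R,1\}+\theta^2\max\{R-1,0\}\big)},&p\le q,\\[3mm]\big(\sqrt{pq}+\sqrt{(1-p)(1-q)}\big)^{2N+o(N)},&p>q.\end{cases}$$
More generally, $\varepsilon^\star(r)\sim1/(\theta^kr)$ when $p\le q$ and $N^{k-1}\ll r\ll N^k$ for a fixed integer $k\ge1$.

If $\mathcal S$ were announced in advance, load $N$ would achieve distortion $\prod_n(1-p_n(1-q_n))$. Each factor of $B$ equals $1-\big(\sqrt{p_n(1-q_n)}-\sqrt{q_n(1-p_n)}\big)^2$, which exceeds $1-p_n(1-q_n)$. By (1), reaching this benchmark with unannounced stragglers requires exponential load in the asymptotic regime.

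The converse concerns the storage rule of [3], which selects datasets independently. A decentralized rule in which each VM picks one of $1/p$ fixed batches [17] is not subject to it.

The next theorem treats one replication level and a fixed number of stragglers. It is proved in Appendix C.

**Theorem 2 (Fixed Replication).** Let $P$ and $Q$ instead be uniform on the $d$-subsets and $s$-subsets of $[N]$, where $1\le d\le s<N$. Then
$$\varepsilon^\star(N)=\Big(1+(N-1)\frac{d(N-s)}{s(N-d)}\Big)^{-1}.\tag{2}$$
This value is attained for every straggler set when each VM sends the sum of its messages. More generally, for $1\le k\le\min\{d,N-s\}$, put
$$\sigma_j^2=\prod_{i=0}^{j-1}\frac{(d-i)(N-s-i)}{(s-i)(N-d-i)},\qquad\Phi_k=1+\sum_{j=1}^k\Big[\binom Nj-\binom N{j-1}\Big]\sigma_j^2 .$$
Then $\varepsilon^\star\big(\sum_{j=1}^k\binom Nj\big)\le1/\Phi_k\le\varepsilon^\star\big(\binom Nk\big)$.

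That uncoded sums attain the value in (2) also follows from [11, Theorem 2]. Their optimality among all linear codes is the new part.

### A. Achievability Proof of Theorem 1(b)

Say that a function $M(\mathcal V,\mathcal S)$ has *cost* at most $r$ if it is a sum of at most $r$ terms of the form
$$a(\mathcal V)\,w(\mathcal S)\,\mathbf 1[n\in\mathcal V\setminus\mathcal S].$$
For each term, VM $n$ sends $\sum_{i:n\in\mathcal V_i}a(\mathcal V_i)W_i$, and the server adds it with weight $w(\mathcal S)$ if it arrives. Then $\hat y=\sum_iM(\mathcal V_i,\mathcal S)W_i$, so $\varepsilon^\star(r)\le\|1-M\|^2$. Multiplying $M$ by a *product function* $a(\mathcal V)w(\mathcal S)$ does not increase its cost.

Define
$$\xi_n=\frac{\mathbf 1[n\in\mathcal V]}{p_n}-1,\qquad\eta_n=\frac{\mathbf 1[n\notin\mathcal S]}{1-q_n}-1,\qquad z_n=(1+\xi_n)(1+\eta_n).$$
The $2N$ variables $\xi_n,\eta_n$ are independent and centered, and $\|\xi_n\eta_n\|^2=1/\theta_n$ when $p_n\le q_n$. Every nonconstant monomial in the $z_n$ has cost one.

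We begin with an example of the construction.

**Example 1** ($p=1/4$, $q=1/2$, $\theta=1/3$). Plain averaging uses $M=\frac1N\sum_nz_n$. Its error is $-\frac1N\sum_n(\xi_n+\eta_n+\xi_n\eta_n)$, with distortion $(3+1+3)/N$.

The part $F=-\frac1N\sum_n\xi_n-\frac1N\sum_n\eta_n$ is a sum of only two product functions. Let $\bar z$ be the average of $\lceil\sqrt N\rceil$ of the $z_n$. Then $F\bar z$ is close to $F$ and has cost $O(\sqrt N)$. Adding it to $M$ reduces the distortion to $(3+o(1))/N$, which matches (1). With load $2N$, we also use the pairs $z_nz_{n'}$ among about $\sqrt{2N}$ VMs, and obtain $(9/4+o(1))/N$. $\square$

**Lemma 1.** Under the assumptions of Theorem 1(b), with irrational $p_n$ also allowed, there is an $M$ of cost at most $r$ such that
$$\|1-M\|^2\le\frac{1+o(1)}{\Phi(r+1)},\qquad\mathbb E[1-M]=o\big(\Phi(r+1)^{-1/2}\big).$$

*Proof.* Fix an integer $k$ with $r\le N^{k-1}$, and put $r_0=(1-1/\ln r)r$. Number the VMs by cycling through the types. Then every prefix $[n]$ contains at least $\gamma n-1$ VMs of each type, for a constant $\gamma>0$.

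**Choice of monomials.** The *profile* of a set lists how many VMs of each type it contains. Order the profiles by decreasing $\theta_{\mathcal U}$, breaking ties by increasing size. Every profile then follows all its subprofiles.

Build a family $\mathcal H$ by inserting all sets of one profile after another, as long as $|\mathcal H|\le r_0$. A profile of size $k$ has $\Omega(N^k)$ sets, so the first profile that does not fit has some size $j\le k$. Insert those of its sets that lie in $[n]$, with $n$ maximal subject to $|\mathcal H|\le r_0$. Then $n=O(r^{1/j})$, and increasing $n$ by one would add $O(r^{1-1/j})$ sets. Hence $|\mathcal H|=(1-o(1))r$.

The family is closed under subsets and consists of sets with the largest $\theta_{\mathcal U}$. By concavity,
$$\phi:=\sum_{\mathcal U\in\mathcal H}\theta_{\mathcal U}=\Phi(|\mathcal H|)=(1-o(1))\Phi(r+1).$$
Also $\phi=\Omega(r)$, because the sets have bounded size.

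Let $\partial\mathcal H$ be the family of proper subsets of members of $\mathcal H$. A complete profile of size $i\ge1$ has $N^i=O(r)$ and contributes $O(N^{i-1})$ such subsets. The last profile contributes $O(r^{1-1/j})$. Thus $|\partial\mathcal H|=O(r^{1-1/k})$.

**First estimate.** Put
$$e_0=\frac1\phi\sum_{\mathcal U\in\mathcal H}\theta_{\mathcal U}\prod_{n\in\mathcal U}(1-z_n),\qquad e_1=\frac1\phi\sum_{\mathcal U\in\mathcal H}\theta_{\mathcal U}\prod_{n\in\mathcal U}(-\xi_n\eta_n).$$
As a polynomial in the $z_n$, the function $1-e_0$ has no constant term, and its monomials are indexed by members of $\mathcal H$. Its cost is therefore at most $r_0$. In each of the two sums the terms are orthogonal, which gives
$$\|e_0\|^2=O(1/\phi),\qquad\|e_1\|^2=1/\phi,\qquad\mathbb Ee_1=1/\phi .$$

**Correction.** Let $F=e_0-e_1$. Since $1-z_n=-\xi_n-\eta_n-\xi_n\eta_n$, each monomial of $F$ has the form $\prod_{n\in\mathcal A}\xi_n\prod_{n\in\mathcal B}\eta_n$, where $\mathcal A\cup\mathcal B\in\mathcal H$ and $\mathcal A\ne\mathcal B$. So $\mathcal A$ or $\mathcal B$ belongs to $\partial\mathcal H$. Group the monomials by $\mathcal A$ when $\mathcal A\in\partial\mathcal H$, and by $\mathcal B$ otherwise. This writes $F$ as a sum of at most $2|\partial\mathcal H|$ product functions.

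Take $m=\lceil\ln r\rceil$, $\bar z=\frac1m\sum_{n\le m}z_n$, and
$$M=1-e_0+F\bar z .$$
Its cost is at most $r_0+2m|\partial\mathcal H|\le r$ for large $N$, and $1-M=e_1+F(1-\bar z)$.

Bonami's inequality [18, Chs. 9–10] states that $\|F\|_4=O(\|F\|)$ for multilinear polynomials of bounded degree in independent bits whose biases are bounded away from 0 and 1. Applying it to $F$ and to $1-\bar z$ gives
$$\|F(1-\bar z)\|\le\|F\|_4\|1-\bar z\|_4=O\big((m\phi)^{-1/2}\big)=o(\phi^{-1/2}).$$
Both claims follow. $\square$

### B. Achievability Proof of Theorem 1(c)

We use the code of [6, Theorem 1]. Suppose each dataset in a collection is stored on at least $a$ VMs of a group, and $1\le\Delta\le a$. Then each VM of the group can send $L/\Delta$ linearly coded symbols so that the sum over the collection is recovered whenever at most $a-\Delta$ of these VMs straggle. The code works over $\mathbb R$ and any field with at least $2N$ elements.

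Let $c$ be the number of types with $p>q$, and use only those types. If $c=0$, then $B=1$ and $\hat y=0$ suffices. Otherwise, set $\Delta=\lceil N/(r^{1/(c+1)}-1)\rceil=o(N)$. Let $d_\tau$ and $s_\tau$ count the VMs of type $\tau$ in $\mathcal V$ and $\mathcal S$.

Classify the datasets by the vector with entries $a_\tau=\Delta\lfloor d_\tau/\Delta\rfloor$. Encode each class separately on every type with $a_\tau>0$. The load is at most $(N/\Delta+1)^{c+1}\le r$. The server adds the class sums that it recovers, so the distortion is the probability that a dataset is omitted.

Omission requires $d_\tau-s_\tau<2\Delta$ for all $c$ types. Put $\omega_\tau=\sqrt{p_\tau(1-q_\tau)/((1-p_\tau)q_\tau)}>1$. By independence and Markov's inequality,
$$\varepsilon\le\prod_\tau\omega_\tau^{2\Delta}\,\mathbb E\big[\omega_\tau^{s_\tau-d_\tau}\big]=Be^{o(N)},$$
because $(1-p+p/\omega)(1-q+q\omega)=\big(\sqrt{pq}+\sqrt{(1-p)(1-q)}\big)^2$. The matching lower bound is (1). $\square$

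## IV. Numerical Evaluations

The table evaluates Theorem 2 for $N=100$, $d=10$ and $r=N$. When the $s$ absent VMs are announced in advance, the optimal distortion is $\binom sd/\binom Nd$.

| $s$ | Announced preemptions | Stragglers, best linear code |
|---|---|---|
| 9 | $0$ | $0$ |
| 10 | $5.8\times10^{-14}$ | $1/100$ |
| 20 | $1.1\times10^{-8}$ | $1/45$ |
| 50 | $5.9\times10^{-4}$ | $1/12$ |

The tenth straggler makes only a $5.8\times10^{-14}$ fraction of the data unreachable, yet it forces a distortion of one percent on every linear code.

## V. Extensions to Finite Fields and Finitely Many Datasets

In [3] the messages lie in $\mathbb F^L$ for a finite field $\mathbb F$. In this setting, allow arbitrary encoders sending $rL$ symbols in total. The server must output $\sum_{i\in\mathcal R(\mathcal S)}W_i$ without error, for a set $\mathcal R(\mathcal S)$ that depends only on $\mathcal S$, as in gradient coding with partial recovery [19]. Let $\lambda^\star(r)$ be the infimum, over $L$ and schemes, of the lost fraction $1-\mathbb E|\mathcal R(\mathcal S)|/K$.

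**Theorem 3 (Finite Fields).** For all $N$, $(p_n)$, $(q_n)$ and $r$,
$$\lambda^\star(r)\ge\frac{B}{2(r+1)}.$$
In the asymptotic regime with $r=e^{o(N)}$, we have $\ln\lambda^\star(r)=\ln B+o(N)$. For one type with $p\le q$, we have $\lambda^\star(N)\le N^{-\ln q/\ln p+o(1)}$.

Thus, for identical VMs at load $N$, the loss decays polynomially if $p\le q$ and exponentially if $p>q$. We do not determine the exact power of $N$ for $p<q$. The proof is in Appendix D.

We now return to real messages. The coefficients of our schemes depend on a dataset only through $\mathcal V_i$. Their distortion, averaged over the random storage, is therefore the same for every $K$. The converse extends as follows, with proof in Appendix E.

**Theorem 4 (Finitely Many Datasets).** Let $\mathcal V_1,\dots,\mathcal V_K$ be independent with law $P$. Fix $\delta\in(0,1)$ and positive integers $L$ and $m=rL$, and put $\varepsilon_0=B/\Phi(r+1)$. There is an absolute constant $C$ such that the following holds if
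$$K\ge\frac{C(m+L+N)^3}{\delta^2\varepsilon_0}\ln\frac2{\delta\varepsilon_0}.$$
With probability at least $1-e^{-\delta^2\varepsilon_0K/32}$, every linear scheme with message length $L$ and load at most $r$ has distortion at least $(1-\delta)\varepsilon_0$. This includes schemes designed for the realized storage.

If all $p_n\le q_n$, then $1/\varepsilon_0\le r+1$, so the required $K$ is polynomial in $N$, $r$ and $L$.

## Appendix A: Converse Proof for Theorem 1

For a function $g(\mathcal V,\mathcal S)$, let $\Sigma_m(g)$ be the sum of the $m$ largest squared singular values of the matrix $\big[\sqrt{P(\mathcal V)}\,g(\mathcal V,\mathcal S)\sqrt{Q(\mathcal S)}\big]$, interpolated like $\Phi$.

**Lemma 2.** Let $P$ and $Q$ be arbitrary, and let $g$ vanish unless $\mathcal V\subseteq\mathcal S$, with $\|g\|>0$. Every scheme of load at most $r$ satisfies
$$\varepsilon\ge1-\Sigma_r(1-g)\qquad\text{and}\qquad\varepsilon\ge(\mathbb Eg)^2/\Sigma_{r+1}(g).$$

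*Proof.* Let $W$ be the $K\times L$ matrix of messages. Put $X=(X_1,\dots,X_N)$, $\hat W=\mathbb E[W|X]$ and $A=\mathbb E[\hat W\hat W^{\mathsf T}]/L$. Then $0\preceq A\preceq I$. Since $W$ is standard Gaussian and $X$ is linear, $\hat W$ is the orthogonal projection of $W$ onto a subspace of dimension at most $rL$. Hence $\operatorname{tr}A\le r$.

Fix $\mathcal S$ and let $u=\sum_ig(\mathcal V_i,\mathcal S)W_i$. No responding VM stores a message that appears in $u$, so $\mathbb E\langle u,\hat y\rangle=0$. As $\hat y$ is a function of $X$,
$$\mathbb E|y-\hat y|^2=KL-2\mathbb E\langle y-u,\hat y\rangle+\mathbb E|\hat y|^2\ge KL-\mathbb E\big|\mathbb E[y-u|X]\big|^2 .$$
Let $G$ be the matrix with entries $g(\mathcal V_i,\mathcal S)\sqrt{Q(\mathcal S)/K}$, and let $J$ be the same matrix for the constant function 1. The nonzero singular values of $G$ are those defining $\Sigma_m(g)$. Averaging over $\mathcal S$ gives
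$$\varepsilon\ge1-\operatorname{tr}\big(A(J-G)(J-G)^{\mathsf T}\big).\tag{3}$$

Thresholding the eigenvalues of $A$ at a uniform level in $[0,1]$ writes $A$ as the mean of a random orthogonal projection $Z$ of mean rank at most $r$. We have $|Z(J-G)|^2\le\Sigma_{\operatorname{rank}Z}(1-g)$. The first claim follows from (3) and concavity.

For the second claim, enlarge the range of $Z$ by the all-one vector to obtain a projection $Z'$. Then $Z'J=J$, and
$$|Z(J-G)|^2\le|Z'(J-G)|^2\le1-2\mathbb Eg+\Sigma_{\operatorname{rank}Z+1}(g).$$
Thus $\varepsilon\ge2\mathbb Eg-\Sigma_{r+1}(g)$. Replacing $g$ by its best scalar multiple finishes the proof. $\square$

Linearity was used only to bound $\operatorname{tr}A$. If $X$ consists of $bL$ bits, the Gaussian distortion-rate bound gives $\mathbb E|W-\hat W|^2\ge KL\,2^{-2b/K}\ge KL-2bL\ln2$. Then $\operatorname{tr}A\le2b\ln2$, and the lemma holds with $r=2b\ln2$.

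To prove (1), let $v_n,s_n$ be the indicators of $n\in\mathcal V$ and $n\in\mathcal S$, with laws $P_n,Q_n$. Take $g=\prod_ng_n(v_n,s_n)$, with the following factors.

- If $p_n\le q_n$, let $\pi_n$ put masses $1-q_n$, $q_n-p_n$, $p_n$ on $(0,0)$, $(0,1)$, $(1,1)$. Set $g_n(v,s)=\pi_n(v,s)/(P_n(v)Q_n(s))$. Since $\pi_n$ couples $P_n$ and $Q_n$, we have $\mathbb Eg_n=1$. The singular values are 1 and the correlation coefficient under $\pi_n$, which is $\sqrt{\theta_n}$.
- If $p_n>q_n$, set $g_n(v,s)=\mathbf 1[v=s]/\sqrt{P_n(v)Q_n(v)}$. Both singular values equal 1, and $\mathbb Eg_n=\sqrt{p_nq_n}+\sqrt{(1-p_n)(1-q_n)}$.

In both cases $g_n(1,0)=0$, so $g$ vanishes unless $\mathcal V\subseteq\mathcal S$. Singular values multiply under tensor products. Hence $\Sigma_m(g)=\Phi(m)$ and $(\mathbb Eg)^2=B$, and Lemma 2 gives (1). $\square$

## Appendix B: Achievability Proof of Theorem 1(d)

Write $d=|\mathcal V|$ and $s=|\mathcal S|$. Let
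$$\omega=\sqrt{\frac{p(1-q)}{(1-p)q}}>1,\qquad x=\frac{\sqrt{pq}}{\sqrt{pq}+\sqrt{(1-p)(1-q)}},$$
and let $\mu$ be the Binomial$(N,x)$ law. Direct substitution gives
$$\Pr(d,s)=B\mu(d)\mu(s)\omega^{d-s}.\tag{4}$$

**Exact part.** Put $h=\min\{1,\omega^{s-d}\}$. For each $d\ge1$, the code of [6] recovers the sum over the datasets of replication $d$ whenever $s<d$, with load $N$. Since $1-h$ vanishes for $s\ge d$, it has cost at most $N^2$.

**Decomposition of $h$.** Let $\mathcal I$ be the set of integers within $\sqrt N\ln N$ of $xN$, and let $j_0=\min\mathcal I$. For $j\in\mathcal I$, define the product function
$$h_j=(1-1/\omega)\,\omega^{j-d}\,\mathbf 1[d\in\mathcal I,\,d\ge j]\,\mathbf 1[s\in\mathcal I,\,s\ge j].$$
The remainder $h_*=h-\sum_jh_j$ equals $\omega^{j_0-1-d}$ if $d,s\in\mathcal I$, and equals $h$ otherwise. By (4) and $h^2\le\omega^{s-d}$,
$$\|h_*\|^2\le2B\mu(\mathcal I^c)+B\Big(\sum_{d\in\mathcal I}\mu(d)\omega^{j_0-1-d}\Big)^2\le Be^{-\Omega(\ln^2N)}=o(B/r).$$
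Here we used Hoeffding's inequality, splitting the sum at $xN-\frac12\sqrt N\ln N$.

Uniformly on $\mathcal I$, we have $\mu(j+1)/\mu(j)=1+o(1)$. So for $i\le j$ in $\mathcal I$, (4) gives
$$\mathbb E[h_ih_j]=B\omega^{i-j}\Big((1-1/\omega)\sum_{d\in\mathcal I,\,d\ge j}\mu(d)\omega^{j-d}\Big)^2\le(1+o(1))B\omega^{i-j}\mu(j)^2.\tag{5}$$

**Approximate part.** Give each $j\in\mathcal I$ its own group of $\lfloor N^{1/3}\rfloor$ VMs, with the groups disjoint. Put $r'=r-2N^2$ and $r_j=\lceil r'\mu(j)\rceil+N$. On group $j$, let $M_j$ be the function of Lemma 1 with cost $r_j$ and both probabilities equal to $x$. In that system $\Phi(r_j+1)=r_j+1$. The estimates of the lemma are uniform in $j$, since it holds along every admissible sequence of loads.

Set
$$M=1-h+\sum_{j\in\mathcal I}h_jM_j .$$
Its cost is at most $r$ for large $N$. With $e_j=1-M_j$, its error is $h_*+\sum_jh_je_j$.

Condition on $d,s\in\mathcal I$, and reveal the storage and straggling indicators of two groups one at a time. Each equals 1 with conditional probability $x+O(N^{-1/2}\ln N)$. There are $O(N^{1/3})$ of them, so their joint law is within a uniform factor $1+o(1)$ of the independent Bernoulli$(x)$ law. The two estimates of Lemma 1 and the Cauchy–Schwarz inequality give
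$$\mathbb E[e_ie_j\mid d,s]\le\frac{\mathbf 1[i=j]+o(1)}{\sqrt{r_ir_j}}.$$
For large $N$ and $i\le j$, we have $\mu(j)/\mu(i)\le\omega^{j-i}$. Hence (5) yields
$$\frac{\mathbb E[h_ih_j]}{\sqrt{r_ir_j}}\le(1+o(1))\frac B{r'}\,\mu(j)\,\omega^{(i-j)/2}.$$
These quantities sum to at most $(1+o(1))B/r'$ over $i=j$, and to $O(B/r')$ over $i<j$. Therefore $\|\sum_jh_je_j\|^2\le(1+o(1))B/r$. The triangle inequality gives the same bound for $\|1-M\|^2$, which matches (1). $\square$

## Appendix C: Proof of Theorem 2

Take $g=\mathbf 1[\mathcal V\subseteq\mathcal S]/\Pr(\mathcal V\subseteq\mathcal S)$. We first recall its classical spectrum. The operator $T$ with kernel $g$ averages a function over the $d$-subsets of $\mathcal S$. Its adjoint averages over the $s$-supersets of $\mathcal V$. For $|\mathcal U|=j\le\min\{d,N-d\}$,
$$T\mathbf 1[\mathcal U\subseteq\mathcal V]=\mathbf 1[\mathcal U\subseteq\mathcal S]\prod_{i<j}\frac{d-i}{s-i},\qquad T^*\mathbf 1[\mathcal U\cap\mathcal S=\emptyset]=\mathbf 1[\mathcal U\cap\mathcal V=\emptyset]\prod_{i<j}\frac{N-s-i}{N-d-i}.$$

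Let $\mathcal F_j$ be the space of functions of $\mathcal V$ of degree at most $j$ in its indicators. It has dimension $\binom Nj$ for $j\le\min\{d,N-d\}$ [20]. The displayed formulas show that $T^*T$ preserves $\mathcal F_j$ and acts as $\sigma_j^2$ modulo $\mathcal F_{j-1}$. So $g$ has singular values $\sigma_j$, with multiplicities $\binom Nj-\binom N{j-1}$.

Set $\sigma_j=0$ for $j>\min\{d,N-s\}$. Since $d\le s$, the factors defining $\sigma_j^2$ are at most 1 and nonincreasing. Thus the $\sigma_j$ are nonincreasing, and $\sigma_2\le\sigma_1^2$.

**Converse.** Let $t=1/\Phi_k$. Constants are the singular vectors for $\sigma_0=1$, so $1-tg$ has singular values $1-t$ and $t\sigma_j$ for $j\ge1$. Moreover,
$$1-t=t(\Phi_k-1)\ge t\sigma_1^2\ge t\sigma_{k+1}.$$
It follows that $\Sigma_{\binom Nk}(1-tg)=(1-t)^2+t^2(\Phi_k-1)=1-t$. Lemma 2 gives $\varepsilon^\star\big(\binom Nk\big)\ge1/\Phi_k$.

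**Achievability.** Let $f(\cdot,\mathcal S)$ be the orthogonal projection of $g(\cdot,\mathcal S)$ onto $\mathcal F_k$. Then $\|f\|^2=\mathbb E[gf]=\Phi_k$. Averaging over the permutations that fix $\mathcal S$ shows that $f$ is a polynomial of degree at most $k$ in $|\mathcal V\setminus\mathcal S|$. By symmetry it is the same polynomial for all $\mathcal S$, and its value at zero is $\mathbb E[gf]$. Hence, for some constants $c_j$,
$$M:=1-\frac f{\Phi_k}=\sum_{j=1}^kc_j\binom{|\mathcal V\setminus\mathcal S|}j=\sum_{j=1}^kc_j\sum_{|\mathcal U|=j}\mathbf 1[\mathcal U\subseteq\mathcal V\setminus\mathcal S].$$
This has cost at most $\sum_{j=1}^k\binom Nj$, and distortion $1/\Phi_k$ for every $\mathcal S$. For $k=1$ the two loads coincide and the transmissions are uncoded sums, which proves (2). $\square$

## Appendix D: Proof of Theorem 3

**Converse.** All the decoded sums are functions of $rL$ symbols. The matrix $\mathbf 1[i\in\mathcal R(\mathcal S)]$ therefore has rank at most $r$ over $\mathbb F$, and $E(i,\mathcal S)=\mathbf 1[i\notin\mathcal R(\mathcal S)]$ has rank at most $r+1$. If $\mathcal V_i\subseteq\mathcal S$, changing $W_i$ changes nothing that the server receives, so $E(i,\mathcal S)=1$.

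We use a weighted form of the standard argument that sparse matrices with nonzero diagonal have large rank (see, e.g., [21]). Take the product function $g$ of Appendix A. Form a graph whose vertices are the pairs $(i,\mathcal S)$ of positive weight $\pi(i,\mathcal S)=g(\mathcal V_i,\mathcal S)Q(\mathcal S)/K$. The total weight is $\sqrt B$.

For a set $\mathcal U$ with indicators $u_n$, put $\ell(\mathcal U)=\prod_{n:p_n>q_n}\sqrt{P_n(u_n)/Q_n(u_n)}$. Every vertex has $\ell(\mathcal V_i)=\ell(\mathcal S)$, and
$$\sum_{\mathcal S}\pi(i,\mathcal S)=\frac1{K\ell(\mathcal V_i)},\qquad\sum_i\pi(i,\mathcal S)=Q(\mathcal S)\ell(\mathcal S).$$
Order the vertices by nonincreasing $\ell$. Join $(i,\mathcal S)$ to a later vertex $(i',\mathcal S')$ if $E(i,\mathcal S')=1$. An independent set gives a triangular submatrix of $E$ with unit diagonal. The independence number $\alpha$ is thus at most $r+1$.

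The Motzkin–Straus theorem [22] states that $\sum_v\pi_v^2+2\sum_{\text{edges }uv}\pi_u\pi_v\ge(\sum_v\pi_v)^2/\alpha$. Consequently,
$$\frac B{r+1}\le2\sum_{i,\mathcal S':\,\ell(\mathcal V_i)\ge\ell(\mathcal S')}E(i,\mathcal S')\frac{Q(\mathcal S')\ell(\mathcal S')}{K\ell(\mathcal V_i)}\le2\Big(1-\frac{\mathbb E|\mathcal R(\mathcal S)|}K\Big).$$

**Achievability.** The scheme of Section III-B outputs exact partial sums. It works over $\mathbb F$ after grouping symbols into an extension field, which gives the exponent.

For the last claim, form $\lfloor N/k\rfloor$ disjoint groups of $k=\lfloor(\ln N-3\ln\ln N)/\ln(1/p)\rfloor$ VMs. Assign each dataset to the first group whose members all store it, if there is one. Each VM sends the sum assigned to its group. The lost fraction is at most $(1-p^k)^{\lfloor N/k\rfloor}+q^k=N^{-\ln q/\ln p+o(1)}$. $\square$

## Appendix E: Proof of Theorem 4

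By Gaussianity we may take the decoder to be linear, and by padding we may assume there are exactly $m$ symbols. A decoder then consists of an assignment of the symbols to VMs and of $L\times m$ matrices $D_{\mathcal S}$ that vanish on the columns of stragglers. Define
$$\varphi(\mathcal V)=\frac1L\min_A\mathbb E|I-D_{\mathcal S}A|^2\in[0,1],$$
where $A$ ranges over the $m\times L$ matrices supported on the rows of VMs in $\mathcal V$. Any encoders used with this decoder give distortion at least $\frac1K\sum_i\varphi(\mathcal V_i)$. Using the minimizing matrices as encoders in the system with exact proportions shows, by (1), that $\mathbb E\varphi\ge\varepsilon_0$.

Let $\Gamma=\mathbb E[D_{\mathcal S}^{\mathsf T}D_{\mathcal S}]$ and $\Lambda=\mathbb ED_{\mathcal S}$. By least squares,
$$\varphi(\mathcal V)=1-\frac1L\max_{\mathcal J}\operatorname{tr}\big(\Lambda_{\mathcal J}\Gamma_{\mathcal J}^{-1}\Lambda_{\mathcal J}^{\mathsf T}\big).$$
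Here $\mathcal J$ ranges over the sets of symbols sent by VMs in $\mathcal V$ for which the principal submatrix $\Gamma_{\mathcal J}$ is invertible.

Round $\varphi$ down to a multiple of $\beta=\delta\varepsilon_0/2$, obtaining $\tilde\varphi$. This function is determined by the assignment of symbols and the signs of
$$\det\Gamma_{\mathcal J},\qquad L(1-j\beta)\det\Gamma_{\mathcal J}-\operatorname{tr}\big(\Lambda_{\mathcal J}\operatorname{adj}(\Gamma_{\mathcal J})\Lambda_{\mathcal J}^{\mathsf T}\big),$$
for $\mathcal J\subseteq[m]$ and integers $1\le j\le1/\beta$. These are at most $2^m(1+1/\beta)$ polynomials of degree at most $m+1$ in at most $m^2+mL$ variables.

By Warren's bound (see [23]), $t$ real polynomials of degree at most $a$ in $v$ variables have at most $(8eat)^v$ sign patterns. There are $N^m$ assignments of symbols. The number of possible functions $\tilde\varphi$ is therefore at most $\exp\big(O((m+L+N)^3\ln(1/\beta))\big)$.

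Each $\tilde\varphi$ has mean at least $(1-\delta/2)\varepsilon_0$. By the multiplicative Chernoff bound, its empirical mean is below $(1-\delta)\varepsilon_0$ with probability at most $e^{-\delta^2\varepsilon_0K/16}$. For large enough $C$, a union bound finishes the proof. $\square$
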